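\documentclass[12pt]{article}
\usepackage[textwidth=6.5in,textheight=21.5cm]{geometry}
\usepackage{natbib,amssymb,amsmath,amsthm,bm,paralist}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vl}{\underline{\ell}}

\begin{document}
\title{Efficient Variational Approximations for Semiparametric Regression with Estimated Smoothing Parameters and Arbitrarily Many Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational approximations fit a generalized additive model by maximizing one closed-form objective over the regression coefficients and the smoothing parameters. The parametric component of the fit is known to be asymptotically normal when the true curves are splines, the basis has dimension $d=o(n^{1/5})$, and the smoothing parameters are given and asymptotically negligible. This does not cover the estimator used in practice, whose smoothing parameters are chosen from the data.

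In this article, we prove asymptotic normality and efficiency for that estimator, for Poisson, normal and Bernoulli responses, with no upper bound on $d$. The true curves need not be splines, and no undersmoothing is applied. The dimension is replaced by an oracle complexity $R_n$, which balances approximation error against effective degrees of freedom. We show that the fit converges at the rate $(R_n/n)^{1/2}$, and obtain efficiency and valid Wald intervals when $R_n=o(n^{1/2})$. For example, it suffices that the curves are non-zero and that they and the least favorable directions have smoothness above $1/2$. For Bernoulli responses, no estimator satisfies the same theorem with $R_n=O(n^{1/2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Generalized additive models (GAMs) describe a transformed mean response as a linear term plus a sum of unknown curves. When the curves are represented by P-splines \citep{eilers96}, the usual advice is to take a generous basis and let a penalty determine the smoothness. Reading the penalty as a random effects distribution turns the smoothing parameters into variance components, but for discrete responses the resulting likelihood is intractable. \citet{hui19} resolved this with a variational approximation (VA). They replaced the marginal log-likelihood by an explicit lower bound, and maximized it over all unknowns, including the smoothing parameters $\lambda_j$.

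Their theory assumes that the true curves lie in the fitted spline space, of dimension $d$, and that the $\lambda_j$ are given. They proved consistency at the rate $(d/n)^{1/2}$ for $d=o(n^{1/4})$. They also proved asymptotic normality of the parametric component for $d=o(n^{1/5})$ and $\lambda_j=o(n^{1/2}/d)$. Under these conditions the penalty has no first order effect. It is therefore natural to ask what happens when the basis is large and the estimated penalty does the smoothing. The answer is not obvious, since penalization can bias the parametric component by more than its standard error \citep{rice86}.

Earlier work on related estimators falls into two groups. The first gives limit distributions under rate conditions on the tuning. It includes \citet{mammen97} and \citet{cheng15} for smoothing splines, \citet{yoshida12} for penalized splines, and \citet{wang11} and \citet{cheng14} for regression splines in additive models. For instance, \citet{wang11} assume smoothness above two and $o(n^{1/4})$ knots. In exponential families of growing dimension, the classical condition for asymptotic normality is $d^2/n\to0$ \citep{portnoy88}. The second group lets the data choose the tuning, and gives contraction rates. It includes \citet{rousseau17} for the exact marginal likelihood, \citet{ohn24} for aggregated variational posteriors, and \citet{nieman25} for a variational bound maximized over a finite grid in normal regression. These results do not give the limit distribution of the VA estimates with estimated smoothing parameters.

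In this article we derive that distribution. The proof has two parts. We first show that maximizing the variational bound keeps the effective dimension of the fit at the oracle level, however large $d$ is. Here we use the idea of \citet{rousseau17} that small ball probabilities locate an empirical Bayes estimate, and a tempered likelihood inequality of the kind used by \citet{alquier20}. We then expand the score equations along the least favorable direction, as in \citet{mammen97}. The main new step concerns the smoothing bias. We convolve both the variational and the random effects distribution with a Gaussian perturbation. Optimality of the estimated smoothing parameter then shows that the residuals are nearly orthogonal to functions at the finer scales which the fit has smoothed away. This property takes the place of undersmoothing.

Our contributions are as follows:
\begin{inparaenum}
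\item[1)] We prove an oracle rate for the VA estimates, with estimated smoothing parameters and no upper bound on $d$;
\item[2)] We prove that the same fit is asymptotically normal and efficient for the parametric component, and give consistent standard errors;
\item[3)] We show that the complexity condition in this result cannot be relaxed for any estimator;
\item[4)] For spline curves under a light penalty, we extend the ranges $o(n^{1/4})$ and $o(n^{1/5})$ to $d=o(n^{1/2}/\ln n)$.
\end{inparaenum}
All proofs are in the Appendix.

\section{Generalized Additive Models}\label{sec:gams}

Let $(y_i,\bm x_i,\bm u_i)$, $i=1,\ldots,n$, be independent copies of $(y,\bm x,\bm u)$, whose law may depend on $n$. Here $\bm x\in\mathbb R^p$ has first element one, $\bm u\in[0,1]^q$, and $p$ and $q$ are fixed. Given the covariates, $y$ has density $\exp[\{y\eta^0-b(\eta^0)\}/\phi^0+c(y,\phi^0)]$, where
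\[
\eta^0=\bm x^\top\bm\kappa^\dagger+\sum_{j=1}^q s_j(u_j),\qquad \E\{s_j(u_j)\}=0 .
\]
We consider Poisson responses, $b(\eta)=e^\eta$, Bernoulli responses, $b(\eta)=\ln(1+e^\eta)$, and normal responses, $b(\eta)=\eta^2/2$. The dispersion is unknown in the normal case and equals one in the two discrete cases. Write $\mu=b'(\eta^0)$ and $w=b''(\eta^0)$.

We call a function $f$ of $u_j$ \emph{centered} if $\sum_i f(u_{ij})=0$. Fitted curves are centered, and we use the same convention for their targets. Thus $s_j^0$ is $s_j$ minus its sample mean, and $\bm\kappa^0$ is $\bm\kappa^\dagger$ with these means added to the intercept. The slopes are unaffected.

For covariate $j$, divide $[0,1]$ into $K_j$ equal intervals. A \emph{spline} is a function $f(u)=\sum_{k=-1}^{K_j+1}c_kB(K_ju-k)$, where $B$ is the cardinal cubic B-spline supported on $[-2,2]$. Put $J(f)^2=K_j\sum_k(c_{k+1}-c_k)^2$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. The derivative formula and the stability of the B-spline basis give
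\begin{equation}\label{eq:spline}
\|f'\|\le J(f)\le CK_j\|f\|,\qquad\text{and}\qquad \|f\|_\infty\le J(f)\ \text{ if $f$ is centered},
\end{equation}
for an absolute constant $C$. The centered splines form a space of dimension $d_j=K_j+2$. In a basis of this space, write $f(u_{ij})=\bm z_{ij}^\top\bm\beta_j$ and $J(f)^2/K_j=\bm\beta_j^\top\bm S_j\bm\beta_j$. Then $\bm S_j$ is the full rank, first order difference penalty used in the \texttt{vagam} implementation of \citet{hui19}. Let $d=\sum_jd_j$, let $\bm z_i$ and $\bm\beta$ stack the $\bm z_{ij}$ and $\bm\beta_j$, and let $\bm X$, $\bm Z_j$ and $\bm Z$ have rows $\bm x_i^\top$, $\bm z_{ij}^\top$ and $\bm z_i^\top$.

The mixed model takes $\bm\beta_j\sim\mathcal N\{\bm0,(\lambda_j\bm S_j)^{-1}\}$ independently. It is convenient to replace $\lambda_j$ by the \emph{resolution}
\[
\tau_j=(nK_j/\lambda_j)^{1/2},\qquad\text{so that}\qquad \lambda_j\bm\beta_j^\top\bm S_j\bm\beta_j=nJ(f)^2/\tau_j^2 .
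\]
Roughly, $1/\tau_j$ is the bandwidth of the smoother. Denote the law of $\bm\beta_j$ by $\pi_{j,\tau_j}$, and that of $\bm\beta$ by $\pi_{\bm\tau}=\mathcal N(\bm0,\bm S_{\bm\lambda}^{-1})$, where $\bm S_{\bm\lambda}$ has diagonal blocks $\lambda_j\bm S_j$. We allow $\tau_j=0$, which sets $\bm\beta_j=\bm0$ and removes block $j$ from all formulas.

\section{Variational Approximations for GAMs}\label{sec:va}

Let $\bm\Psi=(\bm\kappa,\phi)$, with $\phi$ omitted for discrete responses, and let $h=\mathcal N(\bm a,\bm A)$ be a variational distribution for $\bm\beta$ with unstructured covariance. Put $m_i=\bm x_i^\top\bm\kappa+\bm z_i^\top\bm a$ and $v_i=\bm z_i^\top\bm A\bm z_i$. Up to an additive constant, the three objective functions of \citet{hui19} are
\begin{equation}\label{eq:va}
\vl=\sum_{i=1}^n\vl_i-\KL(h\,\|\,\pi_{\bm\tau}),
\end{equation}
where $\KL$ is the Kullback-Leibler divergence and
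\[
\vl_i=\begin{cases}y_im_i-b(m_i+v_i/2)+c(y_i,1)&\text{(Poisson and Bernoulli)},\\
-\tfrac12\ln(2\pi\phi)-\{(y_i-m_i)^2+v_i\}/(2\phi)&\text{(normal)}.\end{cases}
\]
For Poisson and normal responses, $\vl_i$ is the expected log density under $h$. For Bernoulli responses it is a lower bound on that expectation.

The \emph{VA estimates} $(\hat{\bm\Psi},\hat{\bm a},\hat{\bm A},\hat{\bm\tau})$ are any maximizer of \eqref{eq:va} over $\bm\Psi\in\bm\Theta$, all $\bm a$ and $\bm A$, and finite $\tau_j\in[\underline\tau_j,\bar\tau_j]$. The limits are non-random, with $\bar\tau_j>0$. The case of main interest is \emph{unrestricted} estimation, $\underline\tau_j=0$ and $\bar\tau_j=\infty$. Taking $\underline\tau_j=\bar\tau_j$ gives fixed smoothing parameters. We write $\hat s_j$ for the spline with coefficients $\hat{\bm a}_j$.

\section{Inference}\label{sec:inference}

\subsection{Parametric Component}

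Let $\mathcal H_j$ be the space of square integrable functions of $u_j$ with mean zero. Let $\bm g=\sum_j\bm g_j(u_j)$ minimize $\E(w|\bm x-\bm g|^2)$ over $\bm g_j\in\mathcal H_j^p$. The $\bm g_j$ are the least favorable directions. Put
\[
\tilde{\bm x}=\bm x-\bm g,\qquad \bm\Sigma=\E(w\tilde{\bm x}\tilde{\bm x}^\top).
\]
The block of $\phi^0\bm\Sigma^{-1}$ belonging to the slopes is their semiparametric variance bound \citep[see][]{cheng14}. With $\hat{\bm W}=\mathrm{diag}\{b''(\hat m_i)\}$, we estimate $\bm\Sigma$ by
\[
\hat{\bm\Sigma}=n^{-1}\left\{\bm X^\top\hat{\bm W}\bm X-\bm X^\top\hat{\bm W}\bm Z(\bm Z^\top\hat{\bm W}\bm Z+\hat\phi\bm S_{\hat{\bm\lambda}})^{-1}\bm Z^\top\hat{\bm W}\bm X\right\}.
\]
Wald intervals are then based on the covariance matrix $\hat\phi\hat{\bm\Sigma}^{-1}/n$.

\subsection{Choosing the Smoothing Parameters}

To describe what the estimated smoothing parameters achieve, define the effective dimensions
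\[
D_j(\tau)=K_j\ln(1+\tau/K_j),\qquad D(\bm\tau)=\sum_{j=1}^qD_j(\tau_j).
\]
Each $D_j$ is increasing and concave, with $D_j(0)=0$ and
\begin{equation}\label{eq:D}
\max\{\ln(1+\tau),\ (\ln2)\min(K_j,\tau)\}\le D_j(\tau)\le\tau .
\end{equation}
The \emph{oracle complexity} is
\begin{equation}\label{eq:R}
R_n=\ln n+\sum_{j=1}^q\inf_{f,\tau}\left\{n\|s_j-f\|^2+nJ(f)^2/\tau^2+D_j(\tau)\right\}.
\end{equation}
The infimum is over positive $\tau\in[\underline\tau_j,\bar\tau_j]$ and splines with $\|f\|_\infty\le C_0$, where $C_0$ is the constant in the conditions below. The estimator does not use $R_n$ or $C_0$.

\section{Asymptotic Theory}\label{sec:theory}

We measure smoothness by $\omega(f,t)^2=\sup_{0<t'\le t}\int_0^{1-t'}\{f(u+t')-f(u)\}^2du$. For $0<\alpha\le1$, let $\mathcal B^\alpha$ be the class of functions with $\|f\|_\infty\le C_0$ and $\omega(f,t)\le C_0t^\alpha$ for $0<t\le1$. It contains a H\"older ball of order $\alpha$. For vector functions, membership is coordinatewise. We use the following conditions, in which $C_0$ is any fixed constant.
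\begin{itemize}
\item[(C1)] $|\bm x|\le C_0$ and $\|s_j\|_\infty\le C_0$. The density of $\bm u$ is at most $C_0$, and its marginal densities are at least $1/C_0$ on $[0,1]$.
\item[(C2)] $\bm\Theta$ is a fixed compact box on which $\phi>0$, and $(\bm\kappa^\dagger,\phi^0)$ lies in $\bm\Theta$ at distance at least $1/C_0$ from the boundary. Also, $\min_jK_j\to\infty$.
\item[(C3)] $\E\{\bm x^\top\bm\delta+\sum_jf_j(u_j)\}^2\ge C_0^{-1}(|\bm\delta|^2+\sum_j\|f_j\|^2)$ for all $\bm\delta$ and all square integrable $f_j$ with $\E\{f_j(u_j)\}=0$.
\item[(C4)] For some fixed $\gamma\in(1/2,1]$ and all $j$, $\bm g_j\in\mathcal B^\gamma$ and $R_n=o\{\min(K_j,\bar\tau_j)^{2\gamma}\}$.
\item[(C5)] For each $j$, either $n\,\mathrm{var}\{s_j(u_j)\}/R_n\to\infty$, or $\underline\tau_j\to\infty$, or $\bm g_j=\bm0$.
\end{itemize}
Condition (C3) says that the Fisher information is bounded away from zero. It makes the $\bm g_j$ unique and bounds the eigenvalues of $\bm\Sigma$ from below. Condition (C4) is the counterpart of Condition (C6) of \citet{wang11}, who require smoothness above two. Its second part asks that enough resolution be available. When $R_n=o(n)$, Condition (C5) holds for any fixed non-zero curve. None of these conditions bounds $K_j$ from above.

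If the true curves are splines and the penalty is light, then (C4) and (C5) can be replaced by the following.
\begin{itemize}
\item[(C4')] Each $s_j$ is a spline and $R_n^{1/2}K_j=o(\underline\tau_j)$. In the definition of $\bm g$, the space $\mathcal H_j$ is replaced by the splines with mean zero.
\end{itemize}
In this case $\phi^0\bm\Sigma^{-1}$ is the $\bm\kappa$ block of the inverse Fisher information of the spline model, as in \citet{hui19}.

We begin with a bound on the oracle complexity which can only improve as knots are added.

\begin{lemma}\label{lem:R}
If $\|s_j\|_\infty\le C_0$, $\underline\tau_j\le\ln n$ and $\bar\tau_j=\infty$ for all $j$, then for a constant $C$,
\[
R_n\le C\ln n+C\sum_{j=1}^q\inf_{1\le T\le K_j}\{n\,\omega(s_j,1/T)^2+T\}.
\]
In particular, $R_n=O\{n^{1/(2\alpha+1)}+n(\min_jK_j)^{-2\alpha}\}$ if all $s_j\in\mathcal B^\alpha$.
\end{lemma}

\begin{theorem}\label{thm:rate}
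Under Conditions (C1)--(C2), and if $R_n=o(n/\ln^2n)$, the VA estimates exist with probability tending to one and satisfy
\[
D(\hat{\bm\tau})+\hat{\bm a}^\top\bm S_{\hat{\bm\lambda}}\hat{\bm a}+\sum_{i=1}^n\min\{1,(\hat m_i-\eta_i^0)^2\}+n(\hat\phi-\phi^0)^2=O_p(R_n).
\]
If also (C3) holds and $R_n=o(n^{1/2})$, then $|\hat{\bm\kappa}-\bm\kappa^0|+\sum_j\|\hat s_j-s_j^0\|=O_p(R_n^{1/2}n^{-1/2})$.
\end{theorem}

Thus the variational bound prevents overfitting even when $d$ exceeds $n$. Suppose that $s_j\in\mathcal B^\alpha$ and $K_j\ge n^{1/(2\alpha+1)}$. Unrestricted estimation then attains the optimal rate $n^{-\alpha/(2\alpha+1)}$ \citep{stone85}, without knowledge of $\alpha$ and without a logarithmic factor. This holds in $L^2$ for $\alpha>1/2$, and in the truncated empirical loss for all $\alpha\in(0,1]$.

The next theorem is our main result.

\begin{theorem}\label{thm:normal}
Assume Conditions (C1)--(C3) and $R_n=o(n^{1/2})$. If either (C4)--(C5) or (C4') hold, then
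\[
n^{1/2}(\hat{\bm\kappa}-\bm\kappa^0)=\bm\Sigma^{-1}n^{-1/2}\sum_{i=1}^n\tilde{\bm x}_i(y_i-\mu_i)+o_p(1),
\]
and hence
\begin{equation}\label{eq:clt}
(n\bm\Sigma/\phi^0)^{1/2}(\hat{\bm\kappa}-\bm\kappa^0)\xrightarrow{d}\mathcal N(\bm0,\bm I_p).
\end{equation}
Moreover $\hat{\bm\Sigma}-\bm\Sigma=o_p(1)$, so \eqref{eq:clt} also holds with $\hat{\bm\Sigma}/\hat\phi$ in place of $\bm\Sigma/\phi^0$. If (C4) holds without (C5), then still $\hat{\bm\kappa}-\bm\kappa^0=O_p(n^{-1/2})$.
\end{theorem}

We give two consequences. The first concerns the estimator used in practice.

\begin{corollary}\label{cor:free}
Assume Conditions (C1)--(C3). Suppose that, for some $\alpha\in(1/2,1]$ and all $j$, we have $s_j,\bm g_j\in\mathcal B^\alpha$ and $K_j/n^{1/(4\alpha)}\to\infty$.
\begin{itemize}
\item[(a)] If the $s_j$ are fixed and non-zero, the conclusions of Theorem~\ref{thm:normal} hold for unrestricted estimation of the smoothing parameters.
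\item[(b)] If the smoothing parameters are estimated subject only to $\lambda_j\le nK_j/\ln^2n$, the conclusions hold uniformly over all laws satisfying the assumptions, including those with some $s_j=0$.
\end{itemize}
\end{corollary}

For example, any choice $K_j\ge n^{1/2}$ gives one fit which is rate optimal for the curves and efficient for the slopes, for every $\alpha\in(1/2,1]$. The second consequence returns to the regime of \citet{hui19}, and needs no smoothness of $\bm g$.

\begin{corollary}\label{cor:spline}
Assume Conditions (C1)--(C3), that each $s_j$ is a spline, and that $d=o(n^{1/2}/\ln n)$. Let $\lambda_j$ be fixed at $\bar\lambda_j$, or estimated subject to $\lambda_j\le\bar\lambda_j$, where $n^{-C_0}\le\bar\lambda_j=o(n^{1/2}/d)$. Then the conclusions of Theorem~\ref{thm:normal} hold with $\bm g$ as in (C4'), and $\sum_j\|\hat s_j-s_j^0\|=O_p(d^{1/2}n^{-1/2})$.
\end{corollary}

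Finally, the requirement $R_n=o(n^{1/2})$ is not a cost of the variational approximation.

\begin{theorem}\label{thm:sharp}
Consider Bernoulli responses with $p=2$, $q=1$, $K_1\ge n^{1/2}$ and unrestricted $\tau_1$, and let $C_0$ and $\bm\Theta$ be large enough. For any $c_0>0$, no estimator satisfies \eqref{eq:clt} along every sequence of laws for which (C1)--(C5) hold and $\limsup_n n^{-1/2}R_n\le c_0$.
\end{theorem}

The proof combines random sign perturbations, in the manner of \citet{ritov90}, with the fact that unobserved heterogeneity changes a logistic regression coefficient \citep{gail84}. The theorem concerns the condition on $R_n$. It does not assert that smoothness $1/2$ is necessary for all estimators over the classes $\mathcal B^\alpha$.

\section{Discussion}\label{sec:discuss}

We have shown that inference on the parametric component of a GAM remains valid when the basis is arbitrarily large and the variational bound chooses the amount of smoothing. No estimate of the gap between this bound and the marginal log-likelihood is needed. In particular, the additional approximation made for Bernoulli responses costs no first order efficiency.

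The results have some limits. They concern global maximizers, whereas coordinate ascent may stop at a local one. Our conditions are specific to P-splines with random covariates, while those of \citet{hui19} are stated for an abstract design. The adaptive rates stop at $\alpha=1$, the order of the difference penalty. When (C5) fails, as it can for a zero curve under unrestricted estimation, we prove $n^{1/2}$-consistency but do not identify the limit law. The restriction in Corollary~\ref{cor:free}(b) avoids this case.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

Fix $\varepsilon>0$. The proofs use finitely many events, each of probability at least $1-\varepsilon$ for large $n$. We work on their intersection and take $n$ large. The positive constants $c$ and $C$ may depend on $\varepsilon,C_0,p,q,\gamma$ and $\bm\Theta$, but not on $n$ or the $K_j$. We write $\E_n$ for the sample mean and $\|\cdot\|_n$ for the empirical $L^2$ norm.

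Let $\ell(\bm\eta,\phi)$ be the log-likelihood of the responses at linear predictors $\bm\eta\in\mathbb R^n$, and put
\begin{gather*}
\ell^0=\ell(\bm\eta^0,\phi^0),\qquad Q=Q(\bm a,\bm\tau)=\bm a^\top\bm S_{\bm\lambda}\bm a,\\
H(\bm\eta,\phi)=\sum_i\min\{1,(\eta_i-\eta_i^0)^2\}+n(\phi-\phi^0)^2 .
\end{gather*}
Let $V_i=b(m_i+v_i/2)-b(m_i)$ for discrete responses and $V_i=v_i/(2\phi)$ for normal responses, so that $V_i\ge0$. A \emph{point} is a value of $(\bm\Psi,\bm a,\bm A,\bm\tau)$. At every point,
\begin{align}
\vl&=\ell(\bm m,\phi)-\sum_iV_i-Q/2-\KL\{\mathcal N(\bm0,\bm A)\,\|\,\pi_{\bm\tau}\}\label{eq:split}\\
&\le\E_h\ell(\bm X\bm\kappa+\bm Z\bm\beta,\phi)-\KL(h\,\|\,\pi_{\bm\tau}).\label{eq:jensen}
\end{align}
We use two standard inequalities, the second of which is an instance of data processing:
\begin{gather}
\E_hF-\KL(h\,\|\,\pi)\le\ln\E_\pi e^F,\label{eq:dv}\\
\KL(h*h'\,\|\,\pi*\pi')\le\KL(h\,\|\,\pi)+\KL(h'\,\|\,\pi').\label{eq:conv}
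\end{gather}
Note that $\pi_{j,\tau}*\pi_{j,T}$ is the random effects distribution of resolution $(\tau^2+T^2)^{1/2}$. By \eqref{eq:spline}, the variance of $\bm z_{ij}^\top\bm\beta_j$ under $\pi_{j,\tau}$ is at most $\tau^2/n$.

We also need some crude bounds. We have $|\ell^0|+\sum_i|y_i|\le Cn$, and $\ell\le Cn$ everywhere. So at a point with $\vl\ge\ell^0-n$,
\begin{equation}\label{eq:crude}
\sum_iV_i+Q+\KL(h\,\|\,\pi_{\bm\tau})\le Cn,\qquad \sum_i\vl_i\ge-Cn .
\end{equation}
For normal responses this gives $\sum_i\{(y_i-m_i)^2+v_i\}\le Cn$. For discrete responses it gives $\sum_iy_iv_i\le Cn$, because $\vl_i+y_iv_i/2$ is the logarithm of a probability. For Poisson responses it also gives $\sum_ie^{m_i+v_i/2}\le Cn$, because $\vl_i\le y_i\ln2-e^{m_i+v_i/2}/2$. Consequently, changing $\bm\Psi$ and each $v_i$ by $O(1/n)$ changes $\sum_i\vl_i$ by $O(1)$. Likewise, if $\ell(\bm m,\phi)\ge\ell^0-n$, changing $\bm\Psi$ by $O(1/n)$ changes $\ell(\bm m,\phi)$ and $H(\bm m,\phi)$ by $O(1)$. By \emph{rounding} $\bm\Psi$ we mean moving it to a fixed grid in $\bm\Theta$ of mesh $1/n$.

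\begin{lemma}\label{lem:approx}
If $\|g\|_\infty\le C_0$ and $1\le T\le K_j$, there is a spline $g_T$ with $\|g_T\|_\infty\le C_0$ and $\|g-g_T\|+J(g_T)/T\le C\omega(g,1/T)$.
\end{lemma}

\begin{proof}
By the equivalence of the modulus of smoothness and the $K$-functional \citep[Chapter 6, Theorem 2.4]{devore93}, some absolutely continuous $\tilde g$ has $\|g-\tilde g\|+\|\tilde g'\|/T\le C\omega(g,1/T)$. Truncating $\tilde g$ at $\pm C_0$ increases neither term. Extend $\tilde g$ by constants outside $[0,1]$, and let $g_T$ have coefficients $\tilde g(k/K_j)$. The Cauchy-Schwarz inequality gives $J(g_T)\le\|\tilde g'\|$. Also $|g_T(u)-\tilde g(u)|\le\int_{|t-u|\le2/K_j}|\tilde g'(t)|\,dt$, so that $\|g_T-\tilde g\|\le4\|\tilde g'\|/K_j$.
\end{proof}

Lemma~\ref{lem:R} follows on taking $f=(s_j)_T$ and $\tau=\max(T,\ln n)$ in \eqref{eq:R}.

\begin{lemma}\label{lem:ref}
Let $\lambda_j$ correspond to the resolution $\tau>0$. Put $\bm A_j^\tau=(\lambda_j\bm S_j+\bm Z_j^\top\bm Z_j)^{-1}$ and $v_{ij}^\tau=\bm z_{ij}^\top\bm A_j^\tau\bm z_{ij}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $(\lambda_j\bm S_j)^{-1}\bm Z_j^\top\bm Z_j$. Then $v_{ij}^\tau\le1$ and
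\[
\sum_iv_{ij}^\tau+2\KL\{\mathcal N(\bm0,\bm A_j^\tau)\,\|\,\pi_{j,\tau}\}=\sum_l\ln(1+\sigma_l)\le CD_j(\tau).
\]
\end{lemma}

\begin{proof}
The first claim follows from $(\bm A_j^\tau)^{-1}\succeq\bm z_{ij}\bm z_{ij}^\top$, and the equality from the formula for the divergence between normal laws. The $\sigma_l$ are the eigenvalues of the form $\sum_if(u_{ij})^2$ relative to $nJ(f)^2/\tau^2$ on the centered splines. Thus $\sigma_1\le\tau^2$ by \eqref{eq:spline}.

Suppose that $f$ vanishes at $0,1/k,\ldots,1$ and at the order statistics of the $u_{ij}$ with ranks $\lceil ln/k\rceil$, $l=1,\ldots,k$. Each open gap between these zeros has length at most $1/k$ and contains at most $n/k$ observations. Hence $\sum_if(u_{ij})^2\le n\|f'\|^2/k^2$. The min-max principle gives $\sigma_{2k+2}\le\tau^2/k^2$, and so $\sigma_l\le(C\tau/l)^2$ for all $l$. Finally, by \eqref{eq:D},
\[
\int_0^{d_j}\ln\{1+(C\tau/t)^2\}\,dt=d_j\ln\{1+(C\tau/d_j)^2\}+2C\tau\arctan\{d_j/(C\tau)\}\le C'D_j(\tau).\qedhere
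\]
\end{proof}

\begin{lemma}\label{lem:lik}
Simultaneously for all $(\bm\Psi,\bm a,\bm\tau)$ with $\ell(\bm m,\phi)\ge\ell^0-n$,
\[
\ell(\bm m,\phi)-\ell^0+cH(\bm m,\phi)\le Q(\bm a,\bm\tau)/4+C\{D(\bm\tau)+\ln n\}.
\]
\end{lemma}

\begin{proof}
The left side is at most $Cn$. We may therefore assume $D(\bm\tau)\le n$, so that $\tau_j\le e^n$. Round $\bm\Psi$, and choose $\tau_j'\in\{1,2,4,\ldots\}$ with $2\tau_j\le\tau_j'\le4\tau_j+1$. There are at most $n^C$ possible pairs $(\bm\Psi,\bm\tau')$. Put $v_i'=\sum_jv_{ij}^{\tau_j'}\le q$. Let $o_i=v_i'/2$ for discrete responses and $o_i=0$ for normal responses, and set $\bm\eta=\bm X\bm\kappa+\bm Z\bm\beta-\bm o$.

Condition on the covariates. Since the $\eta_i^0$ are bounded and $\bm\Theta$ is compact, the explicit Hellinger affinities of the three families give $\E\exp[\{\ell(\bm\eta,\phi)-\ell^0\}/2]\le\exp\{-cH(\bm\eta,\phi)\}$ for each $\bm\beta$. For discrete responses we also have $\E\exp(y_iv_i')\le\exp(Cv_i')$. By Fubini's theorem, Markov's inequality and a union bound, all pairs $(\bm\Psi,\bm\tau')$ satisfy
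\[
\ln\E_{\pi_{\bm\tau'}}e^F\le C\ln n,\qquad\text{where } F=\{\ell(\bm\eta,\phi)-\ell^0\}/2+cH(\bm\eta,\phi),
\]
and, for discrete responses, $\sum_iy_iv_i'\le C(\sum_iv_i'+\ln n)$.

Apply \eqref{eq:dv} to $h'=\mathcal N\{\bm a,\mathrm{diag}(\bm A_j^{\tau_j'})\}$. By Lemma~\ref{lem:ref},
\[
\KL(h'\,\|\,\pi_{\bm\tau'})+\sum_iv_i'\le Q(\bm a,\bm\tau)/8+C\{D(\bm\tau)+1\}.
\]
For discrete responses $\E_{h'}b(\eta_i)\le b(m_i)$, so that $\E_{h'}\ell(\bm\eta,\phi)\ge\ell(\bm m,\phi)-\sum_iy_iv_i'/2$. For normal responses the subtracted term is $\sum_iv_i'/(2\phi)$. A normal variable is at least as large as its mean in absolute value with probability at least $1/2$. Hence
\[
\E_{h'}H(\bm\eta,\phi)\ge H(\bm m-\bm o,\phi)/2\ge H(\bm m,\phi)/4-C\sum_iv_i' .
\]
Since $\sum_iv_i'\le C\{D(\bm\tau)+1\}$ by Lemma~\ref{lem:ref}, these bounds together prove the claim.
\end{proof}

\begin{lemma}\label{lem:ball}
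Let $N=n/\ln^2n$ and $\epsilon_0=1/(128C_0)$. For each constant $\Lambda\ge1$ there is $c_\Lambda>0$ such that, for all $j$, all $\tau$ with $D_j(\tau)\ge q^{-1}\ln n$ and all $\bm o\in\mathbb R^n$,
\[
\pi_{j,\tau}\left[\#\left\{i:(\bm z_{ij}^\top\bm\beta_j-o_i)^2>\Lambda D_j(\tau)/n\right\}\le\epsilon_0n\right]\le\exp[-c_\Lambda\min\{D_j(\tau),N\}].
\]
\end{lemma}

\begin{proof}
Apply Chernoff's bound to $\lceil4N\rceil$ equal cells of $[0,1]$. It shows that every interval $I\subset[0,1]$ of length at least $1/N$ contains at least $n|I|/(4C_0)$ of the $u_{ij}$.

Let $M$ be an integer with $1\le M\le\min(K_j,N)/100$, and split $[0,1]$ into $2M$ equal intervals. On each, take the trapezoid equal to one on the central half and to zero outside the central three quarters. Its values at the points $k/K_j$ are the coefficients of a non-negative spline. This spline is supported in the interval, equals one on its central quarter, and has $J^2\le32M$. Splines from different intervals are orthogonal for the quadratic form $J^2$.

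Combine these splines in pairs, with coefficients of opposite signs and larger modulus one, to obtain centered splines $\psi_1,\ldots,\psi_M$. They are $J$-orthogonal, with $J(\psi_k)^2\le64M$. Also $|\psi_k|=1$ on an interval $I_k$ which contains at least $n/(32C_0M)$ observations, and on which the other $\psi_l$ vanish.

Under $\pi_{j,\tau}$ the random spline is $\sum_k\xi_k\psi_k+f^\perp$. Here $f^\perp,\xi_1,\ldots,\xi_M$ are independent, and $\xi_k$ is normal with variance at least $\tau^2/(64nM)$. Condition on $f^\perp$, and call $i$ close if $(\bm z_{ij}^\top\bm\beta_j-o_i)^2\le\Lambda D_j(\tau)/n$. Since $D_j(\tau)\le\tau$, an observation in $I_k$ is close with probability at most $C(\Lambda M/\tau)^{1/2}$. By Markov's inequality, the event that at least half of those in $I_k$ are close has at most twice this probability. These $M$ events are conditionally independent. If at most $\epsilon_0n$ indices are not close, at least $M/2$ of the events occur.

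A union bound over subsets now bounds the probability in the lemma by $(C_1\Lambda M/\tau)^{M/4}$, for a constant $C_1\ge100$. Take $M=\lfloor\min(K_j,\tau,N)/(2C_1\Lambda)\rfloor$, which tends to infinity. Minus the logarithm of the bound is then at least
\[
(M/4)\ln\{1+\tau/\min(K_j,\tau)\}\ge c_\Lambda\min\{D_j(\tau),N\}.\qedhere
\]
\end{proof}

For $T\ge1$, define $\|f\|_{(T)}^2=\|f\|^2+T^{-2}\|f'\|^2$.

\begin{lemma}\label{lem:emp}
We have $\|f\|_\infty^2\le CT\|f\|_{(T)}^2$. Let $T$ be non-random, and let $\zeta$ be a function of one observation with $\E\zeta^2\le C$. Then, uniformly in $f$ and $\tilde f$,
\begin{align*}
|(\E_n-\E)\{\zeta f(u_j)\}|&\le C(T/n)^{1/2}\|f\|_{(T)},\\
|(\E_n-\E)\{f(u_j)\tilde f(u_l)\}|&\le CTn^{-1/2}\|f\|_{(T)}\|\tilde f\|_{(T)}.
\end{align*}
If (C3) holds and $T=o(n^{1/2})$, then uniformly in $\bm\delta$ and centered $f_j$,
\begin{equation}\label{eq:norms}
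\Big\|\bm x^\top\bm\delta+\sum_jf_j\Big\|_n^2\ge c\Big(|\bm\delta|^2+\sum_j\|f_j\|^2\Big)-o(1)\sum_j\|f_j\|_{(T)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expand $f=\sum_{k\ge0}c_ke_k$ in the orthonormal cosine basis. Then $\|f\|_{(T)}^2=\sum_kc_k^2/\rho_k$, where $\rho_k=(1+\pi^2k^2/T^2)^{-1}$ and $\sum_k\rho_k\le CT$. The first three bounds follow from the Cauchy-Schwarz and Markov inequalities, because
\[
\E\sum_k\rho_k[(\E_n-\E)\{\zeta e_k(u_j)\}]^2\le\frac{CT}n,\quad
\E\sum_{k,k'}\rho_k\rho_{k'}[(\E_n-\E)\{e_k(u_j)e_{k'}(u_l)\}]^2\le\frac{CT^2}n .
\]
For \eqref{eq:norms}, use these bounds to replace $\E_n$ by $\E$. Then apply (C3) to $f_j-\E f_j$, noting that $|\E f_j|=|(\E_n-\E)f_j|\le C(T/n)^{1/2}\|f_j\|_{(T)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\emph{Step 1: a comparison point.} Choose non-random $(f_j^*,\tau_j^*)$ within one of the infimum in \eqref{eq:R}. Let $s_j^*$ be $f_j^*$ minus its sample mean, let $\bm a^*$ collect the coefficients of the $s_j^*$, and put $\bm m^*=\bm X\bm\kappa^0+\bm Z\bm a^*$. The $m_i^*$ are bounded. Also $\bm\kappa^0-\bm\kappa^\dagger=O_p(n^{-1/2})$, so $(\bm\kappa^0,\phi^0)$ stays away from the boundary of $\bm\Theta$. Markov's inequality gives
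\begin{equation}\label{eq:star}
\|s_j^*-s_j^0\|_n^2+\|s_j^*-s_j^0\|^2\le CR_n/n .
\end{equation}
Taylor's theorem and Chebyshev's inequality then give $\ell(\bm m^*,\phi^0)\ge\ell^0-CR_n$. Take $\bm A=\mathrm{diag}(\bm A_j^{\tau_j^*})$, for which $V_i\le Cv_i$. By \eqref{eq:split} and Lemma~\ref{lem:ref}, this admissible point satisfies
\begin{equation}\label{eq:level}
\vl\ge\ell^0-CR_n .
\end{equation}
By \eqref{eq:split} and Lemma~\ref{lem:lik}, every point satisfying \eqref{eq:level} has
\begin{equation}\label{eq:basic}
\sum_iV_i+Q+H(\bm m,\phi)\le C\{D(\bm\tau)+R_n\}.
\end{equation}
Steps 2--4 show that every such point, admissible or not, has $D(\bm\tau)\le CR_n$.

\medskip\noindent\emph{Step 2: reduction to a grid.} Convolve $h$ and $\pi_{\bm\tau}$ with $\pi_{(1,\ldots,1)}$, and round $\bm\Psi$. This increases $D(\bm\tau)$, and increases each $v_i$ by at most $q/n$. By \eqref{eq:conv} and the remarks after \eqref{eq:crude}, it reduces $\vl$ by at most $C$. So we may assume that $\bm\Psi$ is a grid point and all $\tau_j\ge1$.

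For each $j$, some observation $i$ has $|u_{ij}-\E_nu_j|\ge1/4$ and, for discrete responses, $y_i\ge1$. For this observation $v_i\le Cn$. The centered linear function is a spline with $J^2\le3$, so the variance of $\bm z_i^\top\bm\beta$ under $\pi_{\bm\tau}$ is at least $\tau_j^2/(48n)$. Data processing gives
\[
Cn\ge\KL(h\,\|\,\pi_{\bm\tau})\ge\tfrac12\left[\ln\{\tau_j^2/(48nv_i)\}-1\right],
\]
and hence $\ln\tau_j\le Cn$. Choose $\tau_j'$ such that $\tau_j'^2$ is a power of $1+1/n$ and $\tau_j^2\le\tau_j'^2\le(1+1/n)\tau_j^2$. There are at most $n^C$ possible pairs $(\bm\Psi,\bm\tau')$.

\medskip\noindent\emph{Step 3: most linear predictors are controlled.} Let $\varrho\in(0,1)$ be a small constant, chosen below. Put $\bar D=\min\{D(\bm\tau'),\varrho^2n\}$, and define $t\in(0,1]$ by $D(t\bm\tau')=\bar D$. If $\bar D<R_n$ there is nothing to prove, so assume $\bar D\ge R_n$. We claim that all but $\epsilon_0n/2$ indices satisfy
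\begin{equation}\label{eq:most}
(m_i-\eta_i^0)^2+v_i\le C\varrho^{-2}\bar D/(nt^2).
\end{equation}
The constants $C$ in this step do not depend on $\varrho$.

Suppose first that $t=1$. By \eqref{eq:basic}, all but $\epsilon_0n/2$ indices have
\[
V_i+\min\{1,(m_i-\eta_i^0)^2\}\le C\bar D/n\le C\varrho^2,
\]
which is less than one for small $\varrho$. For these indices $m_i$ is bounded, so $V_i\ge cv_i$ by convexity. This gives \eqref{eq:most}.

Suppose next that $t<1$, so that $\bar D=\varrho^2n$. Put $\bm m^t=(1-t)\bm m^*+t\bm m$ and $\bm a^t=(1-t)\bm a^*+t\bm a$. Then $\ell(\bm m^t,\phi^t)\ge\ell^0-CR_n$ for some $\phi^t\in\{\phi^0,\phi\}$. This follows from concavity for discrete responses, and from convexity of the residual sum of squares for normal responses. With $\tau_j^t=\max(\tau_j^*,t\tau_j'/\varrho)$, the bound \eqref{eq:crude} and concavity of $D_j$ give
\begin{align*}
Q(\bm a^t,\bm\tau^t)&\le2Q(\bm a^*,\bm\tau^*)+2\varrho^2Q(\bm a,\bm\tau)\le C\varrho^2n,\\
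D(\bm\tau^t)&\le D(\bm\tau^*)+\bar D/\varrho\le2\varrho n .
\end{align*}
Lemma~\ref{lem:lik} yields $H(\bm m^t,\phi^t)\le C\varrho n$. For small $\varrho$, all but $\epsilon_0n/4$ indices therefore have $|m_i^t-\eta_i^0|<1$, and hence $|m_i|\le C/t$. By \eqref{eq:crude}, all but $\epsilon_0n/4$ indices have $V_i\le C$. In each of the three families $v_i\le C(V_i+|m_i|+1)$. The left side of \eqref{eq:most} is thus at most $C/t^2$ for the remaining indices, as claimed. We now fix $\varrho$.

\medskip\noindent\emph{Step 4: excluding large effective dimensions.} Let $G$ be the set of $\bm\beta$ for which
\[
(\bm x_i^\top\bm\kappa+\bm z_i^\top\bm\beta-\eta_i^0)^2>\Lambda\bar D/(qnt^2)
\]
holds for at most $\epsilon_0n$ indices. By \eqref{eq:most} and two applications of Markov's inequality, $h(G)\ge1/2$ for a large constant $\Lambda$. Some $j$ has $D_j(t\tau_j')\ge\bar D/q$, and $t\bm\beta_j$ has law $\pi_{j,t\tau_j'}$ under $\pi_{\bm\tau'}$. Condition on the other blocks and apply Lemma~\ref{lem:ball}. This gives $\pi_{\bm\tau'}(G)\le e^{-\theta}$, where $\theta=c\min(\bar D,N)$.

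Both $G$ and $\theta$ are determined by the covariates and the pair $(\bm\Psi,\bm\tau')$. Put
\[
F=\ell(\bm X\bm\kappa+\bm Z\bm\beta,\phi)-\ell^0+\theta1_G(\bm\beta).
\]
Given the covariates, $\E_{\pi_{\bm\tau'}}e^F$ has expectation at most $1+e^\theta\pi_{\bm\tau'}(G)\le2$. It is therefore at most $n^C$ simultaneously for all pairs with $\bar D\ge R_n$.

The function $F$ depends on $\bm\beta$ only through $\bm Z\bm\beta\in\mathbb R^n$. The covariance matrices $\bm\Gamma$ and $\bm\Gamma'$ of this vector under $\pi_{\bm\tau}$ and $\pi_{\bm\tau'}$ satisfy $\bm\Gamma\preceq\bm\Gamma'\preceq(1+1/n)\bm\Gamma$. On their common range, the ratio of the first normal density to the second is at most $(1+1/n)^{n/2}\le2$. Hence $\E_{\pi_{\bm\tau}}e^F\le2n^C$, whatever the value of $d$.

By \eqref{eq:jensen} and \eqref{eq:dv}, $\vl-\ell^0+\theta/2\le C\ln n$. With \eqref{eq:level} this gives $\min(\bar D,N)\le CR_n$. Since $R_n=o(N)$, we conclude that $D(\bm\tau)\le D(\bm\tau')=\bar D\le CR_n$.

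\medskip\noindent\emph{Step 5: existence.} Write $\bm\beta_j=\tau_j(nK_j\bm S_j)^{-1/2}\bm\vartheta_j$, and parametrize $h$ by a normal law for $\bm\vartheta$, with divergence measured from $\mathcal N(\bm0,\bm I)$. The resulting objective is continuous, including at $\tau_j=0$. It is at most $\vl$, with equality when the unused blocks are independent standard normal. On the set where it satisfies \eqref{eq:level}, $\bm\tau$ is bounded by Step 4 and the divergence is bounded. That set is therefore compact, and a maximizer exists. Together with \eqref{eq:basic}, this proves the first assertion, and also that $\sum_iV_i\le CR_n$ at a maximizer.

\medskip\noindent\emph{Step 6: the $L^2$ rate.} If $D_j(\tau)\le CR_n$, then $\min(K_j,\tau)\le CR_n$ by \eqref{eq:D}. In that case \eqref{eq:spline} gives, for every spline $f$,
\begin{equation}\label{eq:sob}
\|f\|_{(R_n)}^2\le C\{\|f\|^2+J(f)^2/\tau^2\}.
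\end{equation}
Put $f_j=\hat s_j-s_j^*$, $\bm\delta=\hat{\bm\kappa}-\bm\kappa^0$ and $\nu^2=|\bm\delta|^2+\sum_j\|f_j\|^2$. Using \eqref{eq:sob} with $\tau=\max(\hat\tau_j,\tau_j^*)$ gives $\|f_j\|_{(R_n)}^2\le C(\nu^2+R_n/n)$.

Suppose that $\nu^2\ge R_n/n$. Lemma~\ref{lem:emp} then gives $\sum_i(\hat m_i-m_i^*)^2\ge cn\nu^2$ and $\max_i(\hat m_i-m_i^*)^2\le CR_n\nu^2$. By the first assertion and \eqref{eq:star},
\[
\frac{cn\nu^2}{1+CR_n\nu^2}\le\sum_i\min\{1,(\hat m_i-m_i^*)^2\}\le CR_n .
\]
As $R_n^2=o(n)$, it follows that $\nu^2\le CR_n/n$. With \eqref{eq:star}, this proves the second assertion. We have also shown that
\begin{equation}\label{eq:conseq}
\|\hat s_j-s_j^*\|_{(R_n)}^2\le CR_n/n,\qquad\max_i|\hat m_i|\le C,\qquad\sum_i(\hat m_i-\eta_i^0)^2\le CR_n .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:normal}}

\emph{Step 1: the score equations.} For discrete responses, put $\hat\mu_i=\Omega_i=b'(\hat m_i+\hat v_i/2)$. For normal responses, put $\hat\mu_i=\hat m_i$ and $\Omega_i=1/\hat\phi$. Let $r_i=y_i-\hat\mu_i$ and $\bm\Omega=\mathrm{diag}(\Omega_i)$. By Theorem~\ref{thm:rate}, $\hat{\bm\kappa}$ is an interior point. Hence, on the blocks with $\hat\tau_j>0$,
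\begin{equation}\label{eq:score}
\bm X^\top\bm r=\bm0,\qquad\bm Z_j^\top\bm r=\hat\phi\hat\lambda_j\bm S_j\hat{\bm a}_j,\qquad\hat{\bm A}^{-1}=\bm S_{\hat{\bm\lambda}}+\bm Z^\top\bm\Omega\bm Z .
\end{equation}
By \eqref{eq:conseq}, $\Omega_i\ge c$. The last equation then gives $\hat v_i\le1/\Omega_i\le C$, and so $\Omega_i\le C$. Moreover $\sum_i\hat v_i\le C\sum_iV_i\le CR_n$. Taylor's theorem now yields
\begin{equation}\label{eq:taylor}
\sum_i|\hat\mu_i-\mu_i-w_i(\hat m_i-\eta_i^0)|+\sum_i(\hat\mu_i-\mu_i)^2\le CR_n .
\end{equation}

\medskip\noindent\emph{Step 2: linearization.} The $\bm g_j$ are bounded under (C4). We check that this also holds under (C4'). Put $\bm\zeta=w\tilde{\bm x}-\E(w\tilde{\bm x})$. In both settings, $\E\{\bm\zeta f(u_j)\}=\bm0$ when $f$ is a spline or $f=s_j$, and $\|\bm g_j\|\le C$ by (C3). Take $f$ to be a B-spline $B_k=B(K_j\cdot-k)$. Since $\bm u$ has a bounded density, we obtain $|\E\{w\bm g_j(u_j)B_k(u_j)\}|\le C/K_j$. The matrix with entries $K_j\E(wB_kB_l)$ has fixed bandwidth and eigenvalues in $[c,C]$. The entries of the inverse of such a matrix are bounded by $C'\rho^{|k-l|}$, where $C'$ and $\rho<1$ depend only on the bandwidth and the eigenvalue bounds \citep{demko84}. So under (C4') the coefficients of $\bm g_j$ are bounded, and hence so is $\bm g_j$.

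Since $\hat s_j-s_j^0$ is centered,
\[
\sum_iw_i\tilde{\bm x}_i(\hat s_j-s_j^0)(u_{ij})=\sum_i\bm\zeta_i(\hat s_j-s_j^*)(u_{ij})+\sum_i\bm\zeta_i(s_j^*-s_j^0)(u_{ij}).
\]
The first sum on the right is $O_p(R_n)$ by Lemma~\ref{lem:emp} and \eqref{eq:conseq}. The second is $O_p(R_n^{1/2})$ by Chebyshev's inequality, because $s_j^*-s_j^0$ is the non-random function $f_j^*-s_j$ minus its sample mean. Also $\E_n(w\tilde{\bm x}\bm x^\top)=\bm\Sigma+o_p(1)$.

Write $U_j(f)=\sum_ir_if(u_{ij})$. The first equation in \eqref{eq:score} says that $\sum_i\tilde{\bm x}_ir_i=-\sum_jU_j(\bm g_j)$. Substituting \eqref{eq:taylor} gives
\begin{equation}\label{eq:lin}
n\{\bm\Sigma+o_p(1)\}(\hat{\bm\kappa}-\bm\kappa^0)=\sum_i\tilde{\bm x}_i(y_i-\mu_i)+\sum_jU_j(\bm g_j)+O_p(R_n).
\end{equation}
It remains to bound the smoothing bias $U_j(\bm g_j)$.

\medskip\noindent\emph{Step 3: three bounds on the residuals.} As $\sum_ir_i=0$, adding a constant to $f$ does not change $U_j(f)$. Let $Q_j=\hat\lambda_j\hat{\bm a}_j^\top\bm S_j\hat{\bm a}_j$, so that $Q_j\le CR_n$. If $\hat\tau_j>0$, then \eqref{eq:score} and the Cauchy-Schwarz inequality give, for every spline $f$,
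\begin{equation}\label{eq:r1}
|U_j(f)|\le C(nQ_j)^{1/2}J(f)/\hat\tau_j .
\end{equation}

If $0<\hat\tau_j<\bar\tau_j$, then $\lambda_j$ may be decreased, so $\partial\vl/\partial\lambda_j\ge0$ at the estimates. This means that $Q_j\le d_j-\hat\lambda_j\mathrm{tr}(\bm S_j\hat{\bm A}_j)$, where $\hat{\bm A}_j$ is the $j$th diagonal block of $\hat{\bm A}$. By \eqref{eq:score} and block inversion, $\hat{\bm A}_j\succeq(\hat\lambda_j\bm S_j+C\bm Z_j^\top\bm Z_j)^{-1}$. Lemma~\ref{lem:ref} therefore gives
\begin{equation}\label{eq:r2}
Q_j\le\sum_l\frac{C\sigma_l}{1+C\sigma_l}\le C'\hat\tau_j .
\end{equation}

The third bound applies at scales finer than the fitted one. We claim that if $1\le T\le n^{1/2}$ and $\hat\tau_j^2+T^2\le\bar\tau_j^2$, then every spline $f$ satisfies
\begin{equation}\label{eq:r3}
|U_j(f)|\le C(nT)^{1/2}\{\|f\|+J(f)/T\}.
\end{equation}
By homogeneity, assume that $\|f\|+J(f)/T=(T/n)^{1/2}$. Lemma~\ref{lem:emp} gives $\|f\|_\infty\le C$. The empirical distribution function of $u_j$ is uniformly within $Cn^{-1/2}$ of the true one, so integration by parts gives
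\[
\sum_if(u_{ij})^2\le Cn\|f\|^2+Cn^{1/2}\|f\|\|f'\|\le CT .
\]
Both bounds survive centering, so let $f$ now be centered, with coefficient vector $\bm\beta_f$.

In block $j$, convolve $\hat h$ with $\mathcal N(\bm\beta_f,\bm A_j^T)$, and convolve $\pi_{\hat{\bm\tau}}$ with $\pi_{j,T}$. The result is an admissible point with resolution $(\hat\tau_j^2+T^2)^{1/2}$. By \eqref{eq:conv} and Lemma~\ref{lem:ref}, the divergence in \eqref{eq:va} increases by at most
\[
nJ(f)^2/(2T^2)+CD_j(T)\le CT .
\]
The mean $\hat m_i$ increases by $f(u_{ij})$, and the variance $\hat v_i$ by $v_{ij}^T$. All these quantities are bounded. By Taylor's theorem, $\sum_i\vl_i$ therefore increases by at least
\[
U_j(f)/\hat\phi-C\sum_i\{f(u_{ij})^2+v_{ij}^T\}\ge U_j(f)/\hat\phi-CT .
\]
Since $\vl$ cannot increase, $U_j(f)\le CT$. The same argument applies to $-f$, which proves \eqref{eq:r3}.

\medskip\noindent\emph{Step 4: the smoothing bias.} Under (C4'), the bounds \eqref{eq:r1} and \eqref{eq:spline} give $|U_j(\bm g_j)|\le C(nR_n)^{1/2}K_j/\underline\tau_j=o(n^{1/2})$.

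Now assume (C4). Let $g$ be a coordinate of $\bm g_j$, let $g_T$ be as in Lemma~\ref{lem:approx}, and put $T_0=\min(K_j,\bar\tau_j,n^{1/2})$. Then $T_0\to\infty$ and $R_n^{1/2}T_0^{-\gamma}\to0$. Write $r_i=(y_i-\mu_i)-(\hat\mu_i-\mu_i)$. Use Chebyshev's inequality for the first part, and \eqref{eq:taylor} with the Cauchy-Schwarz and Markov inequalities for the second. This gives
\[
|U_j(g-g_{T_0})|\le C(nR_n)^{1/2}T_0^{-\gamma}=o(n^{1/2}).
\]
If $\hat\tau_j\ge T_0/2$, then \eqref{eq:r1} gives the same bound for $U_j(g_{T_0})$.

If $\hat\tau_j<T_0/2$, put $T_k=2^{-k}T_0$, and let $k_0$ be the last index with $T_k\ge\max(1,\hat\tau_j)$. For $1\le k\le k_0$ we have $\hat\tau_j^2+T_k^2\le\bar\tau_j^2$, so \eqref{eq:r3} gives
\[
|U_j(g_{T_{k-1}}-g_{T_k})|\le Cn^{1/2}T_k^{1/2-\gamma}.
\]
As $\gamma>1/2$, the sum of these bounds is at most $Cn^{1/2}(1+\hat\tau_j)^{1/2-\gamma}$. The remaining term $U_j(g_{T_{k_0}})$ obeys the same bound. This follows from \eqref{eq:r1} and \eqref{eq:r2} if $\hat\tau_j\ge1$, and from \eqref{eq:r3} with $T=1$ if $\hat\tau_j<1$. In all cases,
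\begin{equation}\label{eq:bias}
n^{-1/2}|U_j(\bm g_j)|\le C(1+\hat\tau_j)^{1/2-\gamma}+o(1).
\end{equation}
Together with \eqref{eq:lin}, this proves $n^{1/2}$-consistency under (C4) alone.

By \eqref{eq:spline}, $\|\hat s_j\|^2\le J(\hat s_j)^2\le C\hat\tau_j^2R_n/n$. Theorem~\ref{thm:rate} then gives
\[
\mathrm{var}\{s_j(u_j)\}\le C\|s_j^0\|^2\le C(1+\hat\tau_j^2)R_n/n .
\]
So (C5) implies that, for each $j$, either $\bm g_j=\bm0$ or $\hat\tau_j\to\infty$ in probability. By \eqref{eq:bias}, $U_j(\bm g_j)=o_p(n^{1/2})$.

In both settings \eqref{eq:lin} now gives the stated expansion. Its summands have covariance $\phi^0\bm\Sigma$ and bounded third moments, so \eqref{eq:clt} follows from Lyapunov's theorem.

\medskip\noindent\emph{Step 5: standard errors.} Let $\hat w_i=b''(\hat m_i)$. By \eqref{eq:conseq}, $c\le\hat w_i\le C$ and $\|\hat w-w\|_n=o_p(1)$. For a unit vector $\bm e$,
\[
\bm e^\top\hat{\bm\Sigma}\bm e=\min\bigg[\E_n\Big\{\hat w\Big(\bm e^\top\bm x-\sum_jf_j\Big)^2\Big\}+\hat\phi\sum_jJ(f_j)^2/\hat\tau_j^2\bigg],
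\]
where the minimum is over centered splines, with $f_j=0$ if $\hat\tau_j=0$.

For an upper bound under (C4)--(C5), let $f_j$ be the centered version of $\bm e^\top(\bm g_j)_T$ for a fixed $T$. The penalty is $o_p(1)$, and the first term is at most $\bm e^\top\bm\Sigma\bm e+CT^{-\gamma}+o_p(1)$. Here $T$ is arbitrary. Under (C4'), use the centered version of $\bm e^\top\bm g_j$ itself, whose penalty is $O(K_j^2/\underline\tau_j^2)=o(1)$. Either way, $\bm e^\top\hat{\bm\Sigma}\bm e\le\bm e^\top\bm\Sigma\bm e+o_p(1)$.

For a lower bound, comparison with $f_j=0$ shows that both terms are bounded at the minimizer. Then \eqref{eq:sob} and \eqref{eq:norms} give $\|f_j\|_{(R_n)}\le C$. Put $\chi=\bm e^\top\bm g-\sum_jf_j$, so that $\|\chi\|_n\le C$. The first term is at least
\[
\E_n\{\hat w(\bm e^\top\tilde{\bm x})^2\}+2\E_n(\hat w\,\bm e^\top\tilde{\bm x}\,\chi).
\]
Replacing $\hat w$ by $w$ changes this by $o_p(1)$. Further, $\E_n(w\tilde{\bm x}\bm g^\top)=o_p(1)$, and $\E_n(w\tilde{\bm x}f_j)=\E_n(\bm\zeta f_j)=o_p(1)$ by Lemma~\ref{lem:emp}. Hence $\bm e^\top\hat{\bm\Sigma}\bm e\ge\bm e^\top\bm\Sigma\bm e+o_p(1)$. Polarization gives $\hat{\bm\Sigma}-\bm\Sigma=o_p(1)$, and $\hat\phi-\phi^0=o_p(1)$ by Theorem~\ref{thm:rate}. \qed

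\subsection{Proofs of the Corollaries}

For Corollary~\ref{cor:free}, Lemma~\ref{lem:R} gives $R_n=o(n^{1/2})$. Since $K_j^{2\alpha}/n^{1/2}\to\infty$, Condition (C4) holds with $\gamma=\alpha$. The first alternative of (C5) holds in part (a). The second holds in part (b), where $\underline\tau_j=\ln n$. Uniformity follows because Theorem~\ref{thm:normal} applies to every sequence of laws in the class.

For Corollary~\ref{cor:spline}, take $f=s_j$ and $\tau=\underline\tau_j=(nK_j/\bar\lambda_j)^{1/2}$ in \eqref{eq:R}. By \eqref{eq:spline},
\[
R_n\le C\sum_jK_j(\bar\lambda_j+\ln n)=o(n^{1/2}),\qquad R_nK_j^2/\underline\tau_j^2=R_nK_j\bar\lambda_j/n\to0 .
\]
So (C4') holds and Theorem~\ref{thm:normal} applies.

For the rate, put $\Delta_i=\hat m_i-\eta_i^0$ and $\nu^2=|\hat{\bm\kappa}-\bm\kappa^0|^2+\sum_j\|\hat s_j-s_j^0\|^2$. Every spline has $\|f\|_{(d)}\le C\|f\|$. Lemma~\ref{lem:emp} with $T=d$ therefore gives $\sum_i\Delta_i^2\ge cn\nu^2$ and $|\sum_i(y_i-\mu_i)\Delta_i|\le C(nd)^{1/2}\nu$. By \eqref{eq:score} and \eqref{eq:r1}, $|\sum_ir_i\Delta_i|\le Cn^{1/2}\nu$. Also $\sum_i\Omega_i\hat v_i=\mathrm{tr}(\hat{\bm A}\bm Z^\top\bm\Omega\bm Z)\le d$. Hence
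\[
c'n\nu^2-C'd\le c\sum_i\Delta_i^2-C\sum_i\hat v_i\le\sum_i(\hat\mu_i-\mu_i)\Delta_i\le C(nd)^{1/2}\nu ,
\]
which gives $\nu^2\le Cd/n$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $u$ be uniform, let $\bm x=(1,\xi)^\top$ with $\xi\in\{-1,1\}$, and put $t^2=c_0n^{-1/2}$. Divide $[0,1]$ into $n^3$ equal cells. For a vector of signs $\bm\varsigma$, let $s=t\varsigma_l$ on the left half of cell $l$ and $s=-t\varsigma_l$ on its right half. Define the law $P_{\bm\varsigma}$ by
\[
\eta^0=\xi+s(u),\qquad \Pr(\xi\mid u)=\frac{1+\cosh\eta^0}{2+2\cosh(1)\cosh t}.
\]
Its slope is one. Since $w=1/(2+2\cosh\eta^0)$, the product $w\Pr(\xi\mid u)$ is constant. Thus $\E(w\bm x\mid u)$ is constant, and $\bm g=\bm0$. Taking $f=0$ and $\tau\downarrow0$ in \eqref{eq:R} gives $R_n\le\ln n+c_0n^{1/2}$. As $\Pr(\xi\mid u)$ is bounded below, (C1)--(C5) all hold, with $\gamma=1$.

A direct calculation gives
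\[
\Pr(\xi,y\mid u)=\frac{1+\exp[(2y-1)\{\xi+s(u)\}]}{4+4\cosh(1)\cosh t}.
\]
Averaging over the sign of $s(u)$ replaces the numerator by $1+e^{(2y-1)\xi}\cosh t$. The averaged law $P'$ is again a logistic model. In it, $\xi$ is uniform and independent of $u$, the curve and intercept are zero, and the slope is
\[
\kappa'=\ln\frac{1+e\cosh t}{1+e^{-1}\cosh t}=1+\tfrac12t^2\tanh(1/2)+O(t^4).
\]
The law $P'$ has $\bm g=\bm0$ and $R_n=\ln n$, and satisfies (C1)--(C5). Under all these laws, $\bm\Sigma\to b''(1)\bm I_2$.

Let $\bar P$ be the average of the $n$-fold products of $P_{\bm\varsigma}$ over all sign vectors. Given that the $u_i$ fall in distinct cells, $\bar P$ agrees with the $n$-fold product of $P'$. Their total variation distance is therefore at most $1/n$.

Suppose that an estimator with slope $\tilde\kappa$ satisfied \eqref{eq:clt} along every such sequence of laws. Then $\Pr(\tilde\kappa\le1)\to1/2$ uniformly in $\bm\varsigma$. The same limit would hold under $\bar P$, and hence under $P'$. But $n^{1/2}(\kappa'-1)\to c_0\tanh(1/2)/2>0$, so \eqref{eq:clt} under $P'$ gives a limit strictly below $1/2$. This is a contradiction. \qed

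\end{document}
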